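# GROWTH OF THE RESIDUAL ALONG ISHIKAWA ITERATIVE SEQUENCES FOR NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T:D\to X$ be nonexpansive on an arbitrary subset $D$ of a real normed space $X$. Consider the Ishikawa sequences
$$x_{k+1}=(1-t_k)x_k+t_kT\big((1-s_k)x_k+s_kTx_k\big)$$
in $D$, with arbitrary $t_k,s_k\in[0,1]$. Let $A_n(X)$ be the least constant for which always $\|x_{n+1}-Tx_{n+1}\|\le A_n(X)\|x_1-Tx_1\|$. We prove that

(a) $A_n(X)\le 13$ for all $n$ if $X$ is a Hilbert space;

(b) the largest value of $A_n(X)$ over all normed spaces is exactly $\prod_{k=1}^n(1+\frac1{2k})\sim2\sqrt{n/\pi}$;

(c) if $X=L^p([0,1];E)$, $1\le p<\infty$, is not a Hilbert space, then $A_n(X)$ grows at least as a power of $n$, and $A_n(X)=n^{1/2+o(1)}$ when $p\ge2$.

The examples in (c) have nonconvex domains. As applications we obtain a last-iterate rate for arbitrary parameters in Hilbert spaces and a characterization of Hilbert spaces.

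*2020 Mathematics Subject Classification:* Primary 47J26; Secondary 47H09, 46C15.

*Key words and phrases:* nonexpansive mapping, Ishikawa sequence, residual, Lyapunov function, radial retraction.

---

Throughout, $X$ is a real normed space, $D\subset X$ is nonempty, and $T:D\to X$ satisfies $\|Tx-Ty\|\le\|x-y\|$ on $D$. An *Ishikawa sequence* is a finite or infinite sequence given by
$$y_n=(1-s_n)x_n+s_nTx_n,\qquad x_{n+1}=(1-t_n)x_n+t_nTy_n, \tag{1}$$
where $s_n,t_n\in[0,1]$ and all the points $x_n,y_n$ lie in $D$. The *residual* of $x\in D$ is $r(x)=\|x-Tx\|$.

When $s_n\equiv0$, the residuals $r(x_n)$ do not increase. Ishikawa [9] showed in 1976 that they then tend to zero if $\{x_n\}$ is bounded, $\sup t_n<1$ and $\sum t_n=\infty$. Deng [6] allowed $\sum s_n<\infty$. Kang, Cho and Zhou [10] went further:

**Theorem K.** *Let $\{x_n\}$ be a bounded Ishikawa sequence with $\sup t_n<1$ and $\sum t_n=\infty$. Suppose either that $s_n\to0$ and $\sum t_ns_n<\infty$, or that $s_n$ is a constant $s<1$. Then $r(x_n)\to0$.*

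When $s_n>0$ the residual can increase, even in the Euclidean plane (Remark 1). The substitute for monotonicity in [10] is the following estimate.

**Lemma K.** *Every Ishikawa sequence satisfies $r(x_{n+1})\le(1+2t_ns_n)\,r(x_n)$.*

Tan and Xu [14] had used the factor $1+2s_n(1-t_n)$ in the same way, and so do the quantitative results of Leuştean [11]. The summability hypotheses in these papers keep the product of the factors bounded. Without them the product may be as large as $3^n$. For constant $s<1$ one has $r(x_n)\le\frac{1+s}{1-s}r(x_1)$, because $\|x_n-Ty_n\|$ does not increase, but this bound degenerates as $s\to1$. The sharp estimates of [1], [2], [3], and their extension in [4] to schemes that include (1), compare the residual with a bound on the size of the orbit. They do not compare it with an earlier residual.

This leads to the question that we study: *once an Ishikawa sequence has reached a small residual, how large can the residual become afterwards?*

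Let $A_n(X)$ be the least constant such that
$$r(x_{n+1})\le A_n(X)\,r(x_1)$$
for all $D$, all $T$ and all Ishikawa sequences $x_1,\dots,x_{n+1}$. It is nondecreasing in $n$, since steps with $s_k=t_k=0$ are allowed. We show that its growth is never exponential, and that it depends on the geometry of $X$.

**Theorem 1.** (a) *If $X$ is a Hilbert space, then $A_n(X)\le13$ for all $n$.*

(b) *For every normed space $X$,*
$$A_n(X)\le W_n:=\prod_{k=1}^n\Big(1+\frac1{2k}\Big).$$
*Equality holds for $X=\ell_\infty^{n+2}$, where it is attained by a self-mapping of a cube.*

(c) *Let $1\le p<\infty$, let $E\neq\{0\}$ be a Banach space, and suppose that $X=L^p([0,1];E)$ is not isometric to a Hilbert space. For every $\gamma<\min\{\frac12,\frac p{p+2}\}$ there is $c>0$ such that $A_n(X)\ge c\,n^\gamma$ for all $n$.*

Several tools are borrowed. In (a), the variance defect $d_j$ is the quantity that appears in Zarantonello's inequality [16]. Sum-of-squares certificates have been used for the extragradient method, where the residual itself is shown to be monotone [8]. Here it is not monotone, and we construct a Lyapunov function with four steps of memory. In (b), the comparison with random walks follows an idea of Cominetti, Soto and Vaisman [3], and extremal mappings in the supremum norm were used by Bravo and Cominetti [2]. Part (c) starts from a theorem of de Figueiredo and Karlovitz [5].

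We begin with the lemmas for (a). Let $H$ be a Hilbert space and let $T:H\to H$ be nonexpansive. A *chain at* $x\in H$ is a quadruple $\mu=(\mu_1,\dots,\mu_4)$ of finitely supported probability measures on $H$ such that, with $z_0=x$ and $z_j=\int u\,d\mu_j(u)$,
$$\int Tu\,d\mu_j(u)=z_{j-1}\qquad(1\le j\le4).$$
Thus a chain is a backward orbit of $x$ in the mean. Put $\mu_0=\delta_x$ and $z_{-1}=Tx$. Then $\mu^+=(\mu_0,\mu_1,\mu_2,\mu_3)$ is a chain at $Tx$. A convex combination of chains is a chain at the corresponding combination of points.

For $0\le j\le4$ let
$$d_j=\int\big(\|u-z_j\|^2-\|Tu-z_{j-1}\|^2\big)\,d\mu_j(u),$$
so that $d_0=0$. Let $\Delta_j=d_1+\dots+d_j$, with $\Delta_j=0$ for $j\le0$, and define
$$R_{i,j}=\|z_i-z_j\|^2+\Delta_i+\Delta_j,\qquad C_{i,j}=R_{i,j}-R_{i-1,j-1},$$
$$\Lambda(\mu)=2R_{0,1}+5R_{0,2}+3R_{0,3}+2R_{0,4}.$$

**Lemma 2.** *For a chain $\mu$ at $x$ we have $C_{i,j}\ge0$ and $\Delta_j\ge0$ for $0\le i,j\le4$. Moreover,*
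$$\Lambda(\mu^+)\le\Lambda(\mu)\qquad\text{and}\qquad \tfrac{31}{8}\,r(x)^2\le\Lambda(\mu).$$

**Proof.** Expanding the squares about the barycentres gives
$$C_{i,j}=\iint\big(\|u-v\|^2-\|Tu-Tv\|^2\big)\,d\mu_i(u)\,d\mu_j(v)\ge0 .$$
In particular $2d_j=C_{j,j}\ge0$. Passing from $\mu$ to $\mu^+$ replaces $R_{0,k}$ by $R_{-1,k-1}\le R_{0,k}$, so $\Lambda(\mu^+)\le\Lambda(\mu)$.

Next, $r(x)^2=R_{-1,0}\le R_{0,1}$. Since $R_{-1,2}\le R_{0,3}$, we also have
$$r(x)\le\|z_{-1}-z_2\|+\|z_2-z_0\|\le\sqrt{R_{0,3}}+\sqrt{R_{0,2}}.$$
By the Cauchy–Schwarz inequality, $\frac{15}8r(x)^2\le5R_{0,2}+3R_{0,3}$. Adding $2r(x)^2\le2R_{0,1}$ gives the last assertion. □

**Lemma 3.** *Let $\mu$ be a chain, let $s,t\in[0,1]$, and put $\nu=(1-s)\mu+s\mu^+$. Then*
$$\Lambda\big((1-t)\mu+t\nu^+\big)\le\Lambda(\mu).$$

**Proof.** For every chain and $1\le k\le 4$,
$$R_{0,k}=\sum_{j=1}^k\int\big(\|u\|^2-\|Tu\|^2\big)\,d\mu_j(u)+2\langle z_0,z_0-z_k\rangle. \tag{2}$$
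Hence $f(t)=\Lambda((1-t)\mu+t\nu^+)$ is a polynomial of degree at most two, and
$$f(t)-f(0)=t(1-t)f'(0)+t^2\big(f(1)-f(0)\big). \tag{3}$$

We first show that $f'(0)\le0$. Let $\mu$ be a chain at $x$, so that $\nu$ is a chain at $y=(1-s)x+sTx$. Define
$$z_{-2}=Tx+s^{-1}(Ty-Tx),$$
with $z_{-2}=Tx$ if $s=0$, and extend the notation $R_{i,j}$, $C_{i,j}$ for $\mu$ accordingly. Then $Ty=(1-s)z_{-1}+sz_{-2}$. Since $\|Ty-Tx\|\le s\,r(x)$, we have $C_{-1,0}\ge0$.

After a translation we may assume $x=0$. Then
$$\int\big(\|u\|^2-\|Tu\|^2\big)\,d\mu_j=R_{0,j}-R_{0,j-1}\qquad(0\le j\le4),$$
$$-2\langle z_{-m},z_k\rangle=R_{-m,k}-R_{-m,0}-R_{0,k}\qquad(m=1,2),$$
$$\|y\|^2-\|Ty\|^2=(s^2+s-1)R_{-1,0}-sR_{-2,0}+s(1-s)R_{-2,-1}.$$
The first entry of $\nu^+$ is $\delta_y$, and its $j$th entry is $(1-s)\mu_{j-1}+s\mu_{j-2}$ for $j\ge2$. So the derivative of (2) at $t=0$ equals
$$\|y\|^2-\|Ty\|^2+(1-s)R_{0,k-1}+s(R_{0,k-2}-R_{-1,0})-R_{0,k}-2\langle Ty,z_k\rangle .$$
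By the formulas above, this is $(1-s)G_{1,k}+sG_{2,k}-s(1-s)C_{-1,0}$, where
$$G_{m,k}=R_{-m,k}+R_{0,k-m}-2R_{0,k}-2R_{-m,0}.$$
Summing over $k$ with the weights $2,5,3,2$, we get $f'(0)\le(1-s)G_1+sG_2$, where
$$\begin{aligned}
G_1={}&2R_{-1,1}+5R_{-1,2}+3R_{-1,3}+2R_{-1,4}-24R_{-1,0}\\
&+R_{0,1}-7R_{0,2}-4R_{0,3}-4R_{0,4},\\
G_2={}&2R_{-2,1}+5R_{-2,2}+3R_{-2,3}+2R_{-2,4}-24R_{-2,0}\\
&+2R_{-1,0}-R_{0,1}-8R_{0,2}-6R_{0,3}-4R_{0,4}.
\end{aligned}$$

If $\lambda=(\lambda_{-2},\lambda_{-1},\dots,\lambda_4)$ has sum zero, then
$$Q(\lambda):=-\sum_{i<j}\lambda_i\lambda_jR_{i,j}=\Big\|\sum_i\lambda_iz_i\Big\|^2+\sum_i\lambda_i^2\Delta_i\ge0 .$$
The following two identities are checked by comparing the coefficients of each $R_{i,j}$:
$$\begin{aligned}
&6G_1+Q(0,5,-6,-1,0,2,0)+2Q(0,6,-8,0,1,0,1)+3Q(0,2,-3,0,1,0,0)\\
&\qquad=-17C_{0,2}-12C_{0,3}-8C_{0,4}-2C_{2,4},\\[4pt]
&G_2+Q(2,-1,-3,1,1,0,0)+Q(3,-1,-4,0,1,1,0)+Q(2,0,-3,0,0,0,1)\\
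&\qquad=-5C_{-1,0}-C_{0,2}-2C_{0,3}-C_{0,4}-2C_{1,2}-C_{2,3}.
\end{aligned}$$
Hence $G_1\le0$ and $G_2\le0$, and so $f'(0)\le0$.

If $s=0$, then $f(1)=\Lambda(\mu^+)\le f(0)$ by Lemma 2, and (3) proves the lemma in this case. For general $s$, the case just proved gives $\Lambda(\nu)\le\Lambda(\mu)$. Therefore $f(1)=\Lambda(\nu^+)\le\Lambda(\nu)\le f(0)$, and (3) applies again. □

The next two lemmas hold in every normed space.

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent, with $\xi_k$ taking the values $0,1,2$ with probabilities $1-t_k$, $t_k(1-s_k)$, $t_ks_k$. Let $S_n=\xi_1+\dots+\xi_n$, and let $S_n'$ be an independent copy of $S_n$. Then the sequence* (1) *satisfies*
$$r(x_{n+1})\le r(x_1)\,\mathbb E|1+S_n-S_n'| .$$

**Proof.** Consider the expressions built from $x_1$ by applying $T$, where it is defined, and by forming convex combinations of two expressions. Attach to each expression $u$ a law $\pi_u$ on the nonnegative integers as follows. We set $\pi_{x_1}=\delta_0$, we let $\pi_{Tu}$ be the translate of $\pi_u$ by $1$, and to a convex combination we attach the corresponding mixture. We claim that
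$$\|u-v\|\le r(x_1)\sum_{i,j}|i-j|\,\pi_u(i)\pi_v(j).$$

We use induction on the total length of $u$ and $v$. The case $u=v=x_1$ is trivial. If one expression is a convex combination, use the convexity of the norm. If both are images under $T$, use nonexpansiveness. Up to symmetry, the remaining case is $u=Tw$, $v=x_1$, and there $\|Tw-x_1\|\le\|w-x_1\|+r(x_1)$ gives the claim.

Since $\pi_{x_{n+1}}$ is the law of $S_n$, the lemma follows. □

**Lemma 5.** *Let $u_k,v_k,w_k\in X$ $(0\le k\le n)$ satisfy $u_{k+1}=\frac12(u_k+w_k)$ for $k<n$. Suppose that, for all $k$ and $l$,*
$$\|w_k-w_l\|\le\|v_k-v_l\|\le\|u_k-u_l\|,\qquad\|v_k-w_l\|\le\|u_k-v_l\|. \tag{4}$$
*Then $\|u_n-v_n\|\le A_n(X)\|u_0-v_0\|$.*

**Proof.** By (4), the rules $Tu_k=v_k$ and $Tv_k=w_k$ give a well-defined nonexpansive mapping on the set of all $u_k,v_k$. The points $x_{k+1}=u_k$ satisfy (1) with $s_k=1$ and $t_k=\frac12$. □

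Recall that the radial retraction of $X$ is $Px=x/\max\{1,\|x\|\}$. By [5], if $\dim X\ge3$ and $P$ is nonexpansive, then $X$ is an inner product space. We use this in the following form.

**Lemma 6.** *If $\dim X\ge3$ and $X$ is not an inner product space, then there are unit vectors $a,b$ and $\rho_0>1$ with $\|\rho_0a-b\|<\|a-b\|$.*

**Proof.** Suppose not. Then $\|x-y\|\ge\|y\|\,\|Px-Py\|\ge\|Px-Py\|$ whenever $\|x\|\ge\|y\|\ge1$. If $\|y\|<1<\|x\|$, we split the segment $[x,y]$ where it meets the unit sphere and again obtain $\|Px-Py\|\le\|x-y\|$. So $P$ is nonexpansive, contrary to [5]. □

Now let $X$ be as in Theorem 1(c), and fix $a,b,\rho_0$ by Lemma 6. Put $Y=L^p(\mathbb R/2\pi\mathbb Z;X)$. For $\zeta\in\mathbb C$ and $x\in X$, let $\zeta\cdot x\in Y$ be the function $\vartheta\mapsto\omega\operatorname{Re}(\zeta e^{i\vartheta})x$, where $\omega>0$ is chosen so that $\|\zeta\cdot x\|=|\zeta|\,\|x\|$.

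The norm $\|\zeta\cdot a-\eta\cdot b\|$ does not change when $\zeta$ and $\eta$ are rotated by the same angle, or when both are conjugated. Hence
$$g(\rho,\tau)=\|\rho e^{i\tau}\cdot a-1\cdot b\|^p$$
is even in $\tau$. It is also convex in $\rho$ and Lipschitz on $[1,\rho_0]\times\mathbb R$, and $g(\rho_0,0)<g(1,0)$. Consequently there are $c_0,C_0>0$ such that
$$g(\rho,\tau)-g(1,\tau)\le(\rho-1)\big(-c_0+C_0|\tau|^p\big)\qquad(1\le\rho\le\rho_0,\ \tau\in\mathbb R). \tag{5}$$
Indeed, for small $|\tau|$ this follows from continuity and convexity, and for the other $\tau$ it follows from the Lipschitz property.

We next construct a pair of points which first move apart and then rotate. By (5), the rotation creates slack in the last inequality of (4). That slack will allow a larger pair to move apart.

For $0\le\alpha<\frac12$ put $\beta(\alpha)=\frac{1+p\alpha}{p+2}$, so that $\alpha<\beta(\alpha)<\frac12$. For a large integer $N$ let $\sigma=N^\alpha$ and $h=N^{-\beta(\alpha)}$. Then
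$$N\sigma^ph^{p+2}=1,\qquad N^{-1}\le h^2,\qquad\sigma h\to0\quad(N\to\infty). \tag{6}$$
Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $n\in\mathbb Z$ let
$$a_n=\tfrac{a+b}2+\chi(\tfrac nN)\tfrac{a-b}2,\qquad b_n=\tfrac{a+b}2-\chi(\tfrac nN)\tfrac{a-b}2,\qquad\psi_n=\tfrac hN(n-3N)_+^2,$$
$$u_n=\sigma e^{i\psi_n}\cdot a_n,\qquad v_n=\sigma e^{i\psi_{n+1}}\cdot b_{n+1},\qquad w_n=2u_{n+1}-u_n. \tag{7}$$
For any three sequences and any pair of indices $n,m$, we measure the failure of (4) by
$$\Gamma_1=\|v_n-v_m\|^p-\|u_n-u_m\|^p,\qquad\Gamma_2=\|w_n-w_m\|^p-\|v_n-v_m\|^p,$$
$$\Gamma_3=\|v_n-w_m\|^p-\|u_n-v_m\|^p .$$

**Lemma 7.** *Fix $\alpha\in[0,\frac12)$ and $L\ge5$. There are $c,C>0$ such that, for all large $N$, the sequences* (7) *have the following property. Let $j=|n-m|$ and $M=\max\{n,m\}\le LN$, and assume that $\alpha\le1-\frac1p$ or $M<3N$. Then*

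(i) $N\Gamma_1\le Cj^p$, $N\Gamma_2\le Cj^p$ *and* $N\Gamma_3\le C(j^p+\sigma^p)$;

(ii) $\Gamma_3=0$ *if* $M<0$;

(iii) $N\Gamma_3\le Cj^p-c\,h^{-p}$ *if* $M\ge5N$.

**Proof.** All constants below are independent of $N,n,m$. We repeatedly use $|A^p-B^p|\le p\max\{A,B\}^{p-1}|A-B|$ for $A,B\ge0$.

*Case 1: $M<3N$.* All the angles involved vanish. The first and second differences of $\chi(n/N)$ are $O(N^{-1})$ and $O(N^{-2})$. So the three distances in $\Gamma_1,\Gamma_2$ are $O(\sigma j/N)$ and differ by $O(\sigma j/N^2)$. The two distances in $\Gamma_3$ are $O(\sigma)$ and differ by $O(\sigma/N)$, and both vanish if $M<0$. This gives (i) and (ii).

*Case 2: $M\ge3N$ and $j\ge N$.* Here $\alpha\le1-\frac1p$, so $N\sigma^p\le N^p\le j^p$. Also $h^{-p}\le j^p$. All the vectors in (7) have norm at most $3\sigma$, and (i) and (iii) follow.

*Case 3: $M\ge3N$ and $j<N$.* Now $n,m>2N$, so $\chi=1$ at all the indices involved. Put $h_n=\psi_{n+1}-\psi_n$. Then
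$$0\le h_n,h_m\le2Lh,\qquad|h_n-h_m|\le2hj/N\le2h^3j .$$
The three distances in $\Gamma_1,\Gamma_2$ have the form $\sigma|q(h_n)e^{i\psi_n}-q(h_m)e^{i\psi_m}|$, where $q(x)$ is $1$, $e^{ix}$ or $2e^{ix}-1$. Each $q$ is Lipschitz and satisfies $|q(x)|=1+O(x^2)$. Hence each distance is $O(\sigma hj)$ and equals
$$\sigma|e^{i\psi_n}-e^{i\psi_m}|+O(\sigma h^3j).$$
By (6), $N\Gamma_1$ and $N\Gamma_2$ are $O(N\sigma^ph^{p+2}j^p)=O(j^p)$.

To estimate $\Gamma_3$, write $2e^{ih_m}-1=\rho e^{i\phi}$, where $\rho=1+h_m^2+O(h_m^4)$ and $\phi=2h_m+O(h_m^3)$. Put $\tau=\psi_{m+1}-\psi_n$ and $\tau'=\psi_m+\phi-\psi_{n+1}$. Since $g$ is even in its second variable,
$$\Gamma_3=\sigma^p\big(g(\rho,\tau')-g(1,\tau)\big).$$
We have $\tau=O(h(j+1))$ and
$$\tau'-\tau=(\phi-2h_m)+(h_m-h_n)=O(h_m^3+hj/N).$$
So (5) and the Lipschitz property of $g$ give, for large $N$,
$$\Gamma_3\le\sigma^p\Big(-\frac{c_0}4h_m^2+Ch^{p+2}j^p+\frac{Chj}N\Big).$$
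Since $\sigma^phj\le\sigma^{p-1}j\le\sigma^p+j^p$, it follows from (6) that
$$N\Gamma_3\le-\frac{c_0}4\Big(\frac{h_m}h\Big)^2h^{-p}+C'(j^p+\sigma^p).$$
This proves (i). If $M\ge5N$, then $m>4N$ and $h_m\ge h$. As $\sigma^p=o(h^{-p})$, we obtain (iii). □

**The proof of Theorem 1.** (a) By the Kirszbraun–Valentine theorem [15], $T$ extends to a nonexpansive self-mapping of the Hilbert space $X$. Let $\{\tilde x_n\}$ be the sequence (1) with the same parameters and with $\tilde x_1=T^4x_1$.

The measures $\mu_j=\delta_{T^{4-j}x_1}$ form a chain at $\tilde x_1$ with $R_{0,k}\le k^2r(x_1)^2$. Hence
$$\Lambda(\mu)\le(2+20+27+32)\,r(x_1)^2=81\,r(x_1)^2 .$$
By Lemma 3 and induction, there is a chain at every $\tilde x_n$ with $\Lambda\le81\,r(x_1)^2$. Since $81\cdot\frac8{31}<25$, Lemma 2 gives $r(\tilde x_n)\le5r(x_1)$.

Each step of (1) is a nonexpansive function of its starting point, so $\|x_n-\tilde x_n\|\le\|x_1-T^4x_1\|\le4r(x_1)$. Therefore
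$$r(x_n)\le r(\tilde x_n)+2\|x_n-\tilde x_n\|\le13\,r(x_1).$$

(b) Let $\xi,\xi'$ be independent with a common law $(p_0,p_1,p_2)$ on $\{0,1,2\}$, and put $\eta=\xi-\xi'$. Since $\eta$ is symmetric, every convex function $\varphi$ satisfies
$$\mathbb E\varphi(\eta)=\varphi(0)+A\,\mathbb E|\eta|+B\,\mathbb P(|\eta|=2),$$
with $A,B\ge0$ depending only on $\varphi$. Moreover,
$$\mathbb E|\eta|=4p_0p_2+2p_1(1-p_1)\le1-p_1^2\le1,\qquad\mathbb P(|\eta|=2)=2p_0p_2\le\tfrac12,$$
with equality throughout for the law $(\frac12,0,\frac12)$.

Changing one summand at a time, we see that the bound in Lemma 4 is largest when every $\xi_k$ has this law.In that case $S_n-S_n'$ is a sum of $2n$ independent signs, and
$$\mathbb E|1+S_n-S_n'|=(2n+1)\binom{2n}n4^{-n}=W_n .$$
This proves the inequality.

For the equality, let $S_k$ and $S'_k$ be independent walks with these steps and with $S_0=S_0'=0$. Put $F(k,l)=\mathbb E|S_k-S_l'-1|$. The steps are nonnegative with mean one, so $F$ is $1$-Lipschitz in each variable. Also
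$$F(k,l)\ge|k-l-1|,\qquad F(0,l)=l+1,\qquad F(k+1,l)=\tfrac12\big(F(k,l)+F(l,k)\big).$$
For $0\le k\le n$ define, in $\ell_\infty^{n+2}$,
$$\begin{aligned}
u_k&=\big(k,\ F(k,0),\dots,F(k,n)\big),\\
v_k&=\big(k+1,\ |k-0|,\dots,|k-n|\big),\\
w_k&=\big(k+2,\ F(0,k),\dots,F(n,k)\big).
\end{aligned}$$
Then $u_{k+1}=\frac12(u_k+w_k)$, and $\|u_k-u_l\|=\|v_k-v_l\|=\|w_k-w_l\|=|k-l|$.

For every $j$ we have $F(j,l)-|k-j|\le F(k,l)$ and
$$|k-j|-F(j,l)\le|k-j|-|j-l-1|\le|k-l-1|\le F(k,l).$$
Hence $\|v_k-w_l\|\le F(k,l)$. The coordinate in which $v_l$ vanishes shows that $\|u_k-v_l\|\ge F(k,l)$. So (4) holds.

Finally, $\|u_0-v_0\|=1$ and $\|u_n-v_n\|\ge F(n,n)=W_n$, and Lemma 5 gives the equality. All these points lie in the cube $[0,2n+2]^{n+2}$. Extending each coordinate of $T$ to a $1$-Lipschitz function and truncating it, we obtain a nonexpansive self-mapping of that cube.

(c) We may assume $\gamma>0$. Since $\beta(\frac12)=\frac12$ and $\beta(1-\frac1p)=\frac p{p+2}$, there is $\alpha^*\in[0,\frac12)$ with $\alpha^*\le1-\frac1p$ and $\gamma<\beta(\alpha^*)$. On $[0,\alpha^*]$ the difference $\beta(\alpha)-\alpha$ is bounded below by a positive number. So, for a sufficiently large fixed $k$, the numbers $\alpha_l=l\alpha^*/(k-1)$ $(0\le l<k)$ and $\alpha_k=\gamma$ satisfy
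$$\alpha_0=0,\qquad\alpha_{l+1}<\beta(\alpha_l)\quad(0\le l<k). \tag{8}$$

The space $Y$ is isometric to $X$, and so is $X\oplus_pX$. Thus $X$ contains an isometric copy of $\mathbb R\oplus_pY\oplus_p\dots\oplus_pY$, with copies of $Y$ numbered $l=0,\dots,k$. In this sum we define $u_n,v_n,w_n$ for $0\le n\le n^*:=(5k-3)N$. Each $\Gamma_i$ is then the sum of the contributions of the components.

In the $l$th copy of $Y$ we take the vectors (7) with exponent $\alpha_l$ and index $n-5(l-1)N$. For $l=k$ this index is at most $2N$. Hence Lemma 7, with $L=5k+2$, applies to every copy.

Given $n,m\in[0,n^*]$, let $j=|n-m|$ and $l_0=\lfloor\max\{n,m\}/(5N)\rfloor$, so that $l_0\le k-1$. To bound $\Gamma_3$ we use Lemma 7(iii) for $l\le l_0$, Lemma 7(i) for $l=l_0+1$, and Lemma 7(ii) for $l>l_0+1$. We find that the copies of $Y$ together contribute at most $C_1j^p$ to each of $N\Gamma_1$ and $N\Gamma_2$. To $N\Gamma_3$ they contribute at most
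$$C_1j^p+CN^{p\alpha_{l_0+1}}-cN^{p\beta(\alpha_{l_0})}\le C_1(j^p-2^p). \tag{9}$$
Here $C_1$ does not depend on $N$, and the inequality holds for large $N$ by (8).

For the real component put $\kappa=1-\frac1N$ and $\theta=\frac12(1+\kappa^2)$, and take
$$u_n^*=KN\theta^n,\qquad v_n^*=\kappa u_n^*,\qquad w_n^*=\kappa^2u_n^*=2u_{n+1}^*-u_n^*,$$
where $K>0$ is to be chosen. For large $N$ we have $\theta^2\le\kappa\le\theta\le1-\frac1{2N}$, and $\theta^{n^*+2}$ is bounded away from zero. So there is $c_1>0$, independent of $N$ and $K$, with
$$|u_n^*-u_m^*|\ge|v_n^*-v_m^*|\ge c_1Kj,\qquad|u_n^*-v_m^*|\ge c_1K(j-2)_+ .$$
Since $N(1-\kappa^p)\ge1$, this component contributes at most $-(c_1Kj)^p$ to each of $N\Gamma_1$ and $N\Gamma_2$, and at most $-(c_1K(j-2)_+)^p$ to $N\Gamma_3$.

Choose $K$ with $(c_1K/3)^p\ge C_1$. Then $\Gamma_1\le0$ and $\Gamma_2\le0$. Also $\Gamma_3\le0$: for $j\le2$ this follows from (9), and for $j\ge3$ we use in addition $j-2\ge j/3$. Thus (4) holds.

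At $n=0$, the real component of $u_0-v_0$ is $K$, the component $l=0$ has norm at most $2$, and the other components vanish. At $n=n^*$, the component $l=k$ has norm $N^\gamma\|a-b\|$. By Lemma 5,
$$A_{(5k-3)N}(X)\ge\frac{\|a-b\|}{K+2}\,N^\gamma$$
for all large $N$. Since $a\ne b$, and $A_n(X)\ge1$ is nondecreasing in $n$, part (c) follows. □

Part (a) turns an estimate for the best iterate into an estimate for the last one.

**Corollary 8.** *Let $\{x_n\}$ be an infinite Ishikawa sequence in a Hilbert space. Put $q_n=t_n(1-s_n)$ and $V_n=\sum_{k=1}^nq_k(1-q_k)$.*

(i) *If $Tz=z$ and $V_n>0$, then $r(x_n)\le13\,\|x_1-z\|/\sqrt{V_n}$.*

(ii) *If $\{x_n\}$ is bounded and $V_n\to\infty$, then $r(x_n)\to0$. If in addition $D$ is weakly closed, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

**Proof.** The identity for the squared norm of a convex combination, used twice, gives
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-t_ks_k(1-s_k)\,r(x_k)^2-t_k(1-t_k)\|x_k-Ty_k\|^2 .$$
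Since $\|x_k-Ty_k\|\ge(1-s_k)r(x_k)$, the two subtracted terms add up to at least $q_k(1-q_k)r(x_k)^2$. Sum over $k\le n$ and use $r(x_k)\ge r(x_n)/13$. This proves (i).

For (ii), let $B$ be a closed ball containing all the points $Tx_n$ and $Ty_n$. Extend $T$ to the whole space and compose it with the metric projection onto $B$. This changes neither the sequence nor its residuals. The new mapping has a fixed point, as does every nonexpansive self-mapping of a Hilbert ball. So $r(x_n)\to0$ by (i).

Now let $D$ be weakly closed, and return to the original $T$. If $x_{n_j}\to z$ weakly, then $z\in D$ and
$$\limsup_j\|x_{n_j}-Tz\|\le\limsup_j\|x_{n_j}-z\|.$$
Hence $Tz=z$ by Opial's inequality [12]. The distance from $x_n$ to each fixed point is nonincreasing, so the same inequality excludes two distinct weak cluster points. □

**Corollary 9.** *Let $E\ne\{0\}$ be a Banach space and let $X=L^p([0,1];E)$, $1\le p<\infty$. Then $\sup_nA_n(X)<\infty$ if and only if $p=2$ and $E$ is a Hilbert space. If $p\ge2$ and the supremum is infinite, then*
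$$\lim_{n\to\infty}\frac{\log A_n(X)}{\log n}=\frac12 .$$

**Proof.** Combine the three parts of Theorem 1 with $W_n\sim2\sqrt{n/\pi}$. □

**Remark 1.** The constant in Theorem 1(a) cannot be $1$. In the Euclidean plane let
$$T(0,0)=(8,0),\qquad T(8,0)=(8,4),\qquad T(2,1)=(10,-1).$$
This mapping is nonexpansive. The step from $(0,0)$ with $s_1=1$ and $t_1=\frac14$ raises the residual from $8$ to $\sqrt{68}$. We have not determined the best constant.

**Remark 2.** The convergence theorems of Tan and Xu [14], Suzuki and Takahashi [13], and Leuştean [11] apply to wider classes of uniformly convex spaces, but they assume $\limsup s_n<1$. Corollary 8 also covers, for example, $t_n=\frac12$ and $s_n=1-\frac1n$. Its divergence condition is necessary whenever no $q_n$ equals $\frac12$, because $T=-I$ gives
$$\|x_{n+1}\|^2=\big(1-4q_n(1-q_n)\big)\|x_n\|^2 .$$

**Remark 3.** The only convexity used in Lemma 4 is that of the distance from a point along a segment. So the bound $W_n$ also holds in the metric spaces of hyperbolic type of Goebel and Kirk [7], which enter the proof of Theorem K. The bound remains sharp under either hypothesis of that theorem. For the first, continue the example in the cube with $s_k=0$ for $k>n$. For the second, use the same mapping with a constant $s$ and let $s\to1$.

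**Remark 4.** Corollary 9 applies to $L^2([0,1];\ell_q^2)$ with $q\ne2$ arbitrarily close to $2$. Thus the largest possible growth exponent occurs in uniformly convex and uniformly smooth spaces that are arbitrarily close to a Hilbert space in the Banach–Mazur distance. The mappings constructed for Theorem 1(c) are defined on finite sets, as the setting of [6], [9] and [10] allows. We do not know whether convex domains can be used in (c), nor the exact exponent for $L^p$ with $1\le p<2$.
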